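# The complexity of worst-case due date violations on several machines with budget uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a schedule on $m$ machines in which at most $\Gamma$ operations are delayed, and we seek the scenario that maximizes the sum of the lateness penalties. Polynomial algorithms were known for the total tardiness and the number of tardy jobs on one machine. We classify the problem for every fixed nonzero penalty that is nondecreasing, piecewise linear, zero for on-time jobs and common to all jobs. Convex and step penalties can be handled in polynomial time in flow shops with arbitrarily many machines, and in all two-machine shops. In general shops, convex penalties take time $n^{O(m)}$ for $n$ operations, and the exponent cannot be $o(m)$ under the Exponential Time Hypothesis. Step penalties are NP-hard with three machines. Every other penalty is NP-hard with one machine.

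*Keywords:* robust optimization, budget uncertainty, flow shop, job shop, due date, computational complexity

## 1. Introduction

Let $V$ be a set of $n$ operations, each assigned to one of $m$ machines, with a fixed sequence on every machine. An acyclic digraph $(V,A)$ contains the arcs between consecutive operations of each machine, and any further precedence arcs. Operation $v$ has a release date $r_v\ge0$ and a processing time $p_v(\delta_v)=\bar p_v+\delta_v\hat p_v$, where $\bar p_v,\hat p_v\geq 0$. As in [2], the scenario $\delta$ belongs to
$$\Delta_\Gamma=\Big\{\delta\in\{0,1\}^V \;\Big|\; \sum_{v\in V}\delta_v\le\Gamma\Big\},\qquad 1\le \Gamma\le n.$$
We add an origin $o$, with $t_o=0$ and an arc to the first operation of each machine. The completion times are
$$t_v(\delta)=\max\Big(r_v,\max_{(u,v)\in A}t_u(\delta)\Big)+p_v(\delta_v). \tag{1}$$
They are nondecreasing in $\delta$ and along every arc. A subset $J\subseteq V$ of $N$ operations carries due dates $d_j$. These are the last operations of the jobs, and we simply call them jobs. All data are rational. We study the problem
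$$\max_{\delta\in\Delta_\Gamma}\ \sum_{j\in J}f\big(t_j(\delta)-d_j\big). \tag{2}$$

The *penalty* $f$ is fixed. It is nondecreasing, left-continuous, zero on $(-\infty,0]$ but not everywhere, and piecewise linear with finitely many rational pieces. It is a *step* penalty if it is piecewise constant. The main examples are the convex penalty $f_1(x)=x^+=\max(0,x)$, which gives the total tardiness, and the step penalty $f_0$, the indicator of $x>0$, which counts the tardy jobs.

An instance is *layered* if every arc between operations joins the same machine or two consecutively numbered machines, and all jobs lie on machines $1$ and $m$. Every instance with $m\le2$ is layered. So is every flow shop schedule, whether or not the machines process the jobs in the same order.

### 1.1. Motivation

Problem (2) evaluates a given solution of a robust scheduling problem. It is the separation problem of row-and-column generation [3, 4], and a local search faces it at every move. Besides flow shops and job shops, the model covers vehicles whose routes are linked by precedence constraints. It also covers project networks of width $m$, which Dilworth's theorem partitions into $m$ chains.

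For the makespan, a worst case is determined by one critical path and is found by a longest path recursion. This tractability underlies the work on robust routing [5], project scheduling [6], flow shops [7, 8] and job shops [9]. A sum of penalties involves one critical path per job, and these paths share their deviations.

On one machine, pseudo-polynomial algorithms were given in [10]. Malheiros, Pessoa, Poss and Subramanian [1] then solved (2) in time $O(n^2\Gamma)$ for $f_0$ and $f_1$, and also treated a time-warp variant that we do not consider. On several machines, Levorato et al. [11] minimize the worst-case total weighted completion time of a permutation flow shop by column-and-constraint generation. We know of no earlier polynomial algorithm for the worst case of these sum objectives on several machines.

### 1.2. Contributions

Our main result is the following classification.

**Theorem 1.** *Let $f$ be a fixed penalty.*

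1. *If $f$ is convex or a step penalty, layered instances of (2) can be solved with $O(|A|N^4\Gamma^2)$ arithmetic operations, for any number of machines.*
2. *If $f$ is convex, all instances can be solved in time $n^{O(m)}$. The problem is strongly NP-hard when $m$ is part of the input. Unless the Exponential Time Hypothesis (ETH) fails, no algorithm runs in time $h(m)\,n^{o(m)}$ for a computable $h$.*
3. *If $f$ is a step penalty, (2) is NP-hard for $m=3$.*
4. *If $f$ is neither convex nor a step penalty, (2) is NP-hard for $m=1$.*

| | convex | step | other |
|---|---|---|---|
| flow shops with any $m$, or $m\le 2$ | polynomial | polynomial | NP-hard |
| fixed $m\ge3$ | polynomial | NP-hard | NP-hard |
| $m$ part of the input | NP-hard | NP-hard | NP-hard |

Thus $f_0$ and $f_1$ represent the only two tractable types of penalty, unless P = NP, and the two types part ways at three machines. Maximizing $f_0+f_1$ is already NP-hard on one machine.

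We also prove two results with job weights. The worst-case total weighted completion time of a flow shop schedule is computable in polynomial time for any $m$. The worst-case total weighted tardiness is NP-hard on two machines. We do not settle the weighted tardiness on one machine or in flow shops. The reductions for weights and for parts 3 and 4 use numbers encoded in binary.

Two earlier ideas enter the algorithms. From [1] we take the observation that the slope or the value of a partial objective is a small integer. The interval recursion of Section 2 follows the Steiner tree algorithm of Dreyfus and Wagner [12], in the form given by Erickson, Monma and Veinott [13] for terminals on one face of a planar graph. Our networks need not be planar. We show instead that suitably chosen critical paths are planar in layered instances, and can be swept with a frontier of $m$ operations in all instances.

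Sections 2 and 3 present the algorithms, and Sections 4 to 6 the lower bounds.

## 2. Flow shops and two machines

Let $v^-$ be the operation preceding $v$ on its machine, with $v^-=o$ if there is none. Given a scenario, the *parent* of $v$ is a predecessor of $v$ with the largest completion time, where $v^-$ is chosen whenever it qualifies. The arcs from parents to children form the *critical tree*, rooted at $o$. If $u$ is the parent of $v$, then
$$t_v=\max(t_u,r_v)+p_v(\delta_v),\qquad\text{and}\qquad t_u>t_{v^-}\ \text{ if }u\ne v^-. \tag{3}$$
We denote by $J_v$ the set of jobs in the subtree rooted at $v$.

In the rest of this section the instance is layered. We assume $m\ge2$, adding a dummy machine if needed. We number the jobs of machine $1$ in sequence order, followed by those of machine $m$ in reverse order. An *interval* is a nonempty set of consecutive jobs in this numbering, which does not depend on the scenario.

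**Proposition 1.** *In every scenario, each nonempty set $J_v$ is an interval.*

*Proof.* Place the $k$-th operation of machine $i$ at the point $(k,i)$ and the origin at $(0,3/2)$. Draw the arcs of the critical tree as segments. We first show that no two of them cross.

By (3), a tree arc $(u,v)$ with $u\neq v^-$ joins two different machines. A crossing can therefore only involve two arcs $(u,v)$ and $(u',v')$ between the same two consecutive machines, whose four endpoints are distinct and appear in opposite orders.

Suppose the arcs have the same direction, say with $u$ before $u'$ and $v'$ before $v$. Then $t_u\le t_{u'}\le t_{v'}\le t_{v^-}$, which contradicts (3).

Suppose they have opposite directions. If $v'$ is before $u$ and $v$ is before $u'$, the digraph has a cycle. Otherwise $u$ is before $v'$ and $u'$ is before $v$, and (3) gives the contradiction
$$t_u>t_{v^-}\ge t_{u'}>t_{(v')^-}\ge t_u .$$

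The tree is thus drawn without crossings in the rectangle $[0,n+1]\times[1,m]$. The origin and the jobs lie on the boundary, in the order of the numbering. Let $j<j'<j''$ be jobs with $j,j''\in J_v$ and $j'\notin J_v$. The tree path between $j$ and $j''$ lies in the subtree of $v$, and the path between $o$ and $j'$ avoids that subtree. These paths are disjoint and their endpoints alternate on the boundary, which is impossible. □

We state the recursion for arbitrary nondecreasing costs $g_j(t_j)$. For $v\in V\cup\{o\}$, an interval $I$, a budget $\gamma\in\{0,\dots,\Gamma\}$ and a time $t\ge0$, let $G_{v,I,\gamma}(t)$ be the largest of the following quantities, or $-\infty$ if there is none:

- (a) $g_v(t)$, if $I=\{v\}$;
- (b) $G_{v,I',\gamma'}(t)+G_{v,I'',\gamma-\gamma'}(t)$, for a partition of $I$ into two intervals $I',I''$ and $0\le\gamma'\le\gamma$;
- (c) $G_{w,I,\gamma-x}\big(\max(t,r_w)+p_w(x)\big)$, for $(v,w)\in A$ and $x\in\{0,1\}$ with $x\le\gamma$.

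The functions are computed by increasing $|I|$ and, for each $I$, in reverse topological order. Each of them is nondecreasing, and is either finite everywhere or identically $-\infty$.

**Proposition 2.** *We have $G_{o,J,\Gamma}(0)=\max_{\delta\in\Delta_\Gamma}\sum_{j\in J}g_j(t_j(\delta))$.*

*Proof.* For the inequality "$\le$", we prove the following by induction. If $G_{v,I,\gamma}(t)$ is finite, there is a set $U$ of at most $\gamma$ operations such that
$$\sum_{j\in I}g_j(t_j(\delta))\ge G_{v,I,\gamma}(t)$$
for every $\delta\in\{0,1\}^V$ that equals $1$ on $U$ and satisfies $t_v(\delta)\ge t$.

In case (a), take $U=\emptyset$. In case (b), take the union of the two sets, which may overlap without harm. In case (c), add $w$ to the set if $x=1$, so that $t_w(\delta)\ge\max(t,r_w)+p_w(x)$. The statement for $(o,J,\Gamma)$ and $t=0$ gives the inequality.

Conversely, fix $\delta\in\Delta_\Gamma$ and its critical tree. We claim that
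$$G_{v,J_v,\gamma}(t_v)\ge\sum_{j\in J_v}g_j(t_j)$$
whenever $J_v\ne\emptyset$ and $\gamma$ is at least the number of deviations strictly below $v$.

The set $J_v$ is partitioned into the nonempty sets $J_w$ of the children $w$ of $v$, together with $\{v\}$ if $v\in J$. By induction and (3), rule (c) with $x=\delta_w$ accounts for each $J_w$. Rule (a) accounts for $\{v\}$. By Proposition 1, these parts and their union are intervals, so rule (b) merges them from left to right. The claim for $v=o$ concludes the proof. □

The next proposition proves part 1 of Theorem 1.

**Proposition 3.** *For a convex or step penalty, layered instances of (2) can be solved with $O(|A|N^4\Gamma^2)$ arithmetic operations. If all release dates are zero, the worst-case value of $\sum_{j\in J}w_jt_j$, for arbitrary weights $w_j\geq0$, can be computed with $O(|A|N^3\Gamma^2)$ operations.*

*Proof.* Let $g_j(t)=f(t-d_j)$. By monotonicity, the function in (c) equals
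$$\max\big(G_{w,I,\gamma-x}(t+p_w(x)),\ G_{w,I,\gamma-x}(r_w+p_w(x))\big).$$
The recursion therefore uses only sums, maxima, translations and constant functions.

If $f$ is convex, scale it so that its slopes are integers in $[0,a]$. By induction, each finite $G_{v,I,\gamma}$ is convex and piecewise linear, with integer slopes in $[0,a|I|]$. If $f$ is a step penalty, scale it so that its values are integers in $[0,a]$. Each finite $G_{v,I,\gamma}$ is then a nondecreasing step function with integer values in $[0,a|I|]$.

In both cases every function has $O(N)$ pieces, and a sum or a maximum takes $O(N)$ operations on sorted lists. The numbers involved have polynomial size. There are $O(nN^3\Gamma^2)$ applications of (b) and $O(|A|N^2\Gamma)$ applications of (c), and $|A|\geq n$. A worst-case scenario is recovered by backtracking.

Finally, let $g_j(t)=w_jt$ and $r=0$. Each finite $G_{v,I,\gamma}$ is then affine on $[0,\infty)$ with slope $\sum_{j\in I}w_j$, so each application takes constant time. □

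**Remark 1.** In a flow shop, release dates of the jobs can be replaced by a machine $0$ that feeds machine $1$. Its $k$-th operation completes at the largest release date among the first $k$ jobs of machine $1$. The weighted result therefore allows such release dates.

Permutation flow shops with finite buffers or blocking are also layered. With $b\geq 0$ buffer places, the job in position $k+1$ cannot start on machine $i$ before the job in position $k-b$ starts on machine $i+1$. This is an arc between consecutive machines, once each start is represented by an operation of length zero.

## 3. Tardiness with few machines

We now allow arbitrary precedence arcs and jobs on all machines. Let $f$ be convex. After scaling, $f(x)=\max_{(\alpha,b)\in\mathcal P}(\alpha x-b)$, where the slopes $\alpha$ are integers in $[0,a]$. Put $\mathcal P_v=\mathcal P$ for $v\in J$. For $v\notin J$, put $\mathcal P_v=\{(0,0)\}$ and $d_v=0$.

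A vector $k=(k_1,\dots,k_m)$ describes the set $X_k$ formed by the first $k_i$ operations of each machine $i$. The *current* operation $c_i(k)$ is the last of these on machine $i$, or $o$ if $k_i=0$. As in the one-machine algorithm of [1], we attach an integer price to the current completion times. For $\beta\in\mathbb Z_+^m$ with $\sum_i\beta_i\le a|J\setminus X_k|$, let
$$\Phi_{k,\beta}(\delta)=\sum_{j\in J\cap X_k}f(t_j(\delta)-d_j)+\sum_{i=1}^m\beta_i\,t_{c_i(k)}(\delta).$$

Define $F(0,\gamma,\beta)=0$. For $k\ne0$, choose a machine $i$ with $k_i\ge1$ and let $v=c_i(k)$. Choose also $x\in\{0,1\}$ with $x\le\gamma$, and $(\alpha,b)\in\mathcal P_v$. Write $e_i$ for the $i$-th unit vector, and set
$$k'=k-e_i,\qquad \beta'=\beta-\beta_ie_i,\qquad \lambda=\beta_i+\alpha .$$
Then $F(k,\gamma,\beta)$ is the maximum, over all these choices, of
$$\lambda p_v(x)-\alpha d_v-b+\max\Big(\lambda r_v+F(k',\gamma-x,\beta'),\ \max_{l:\,(c_l(k'),v)\in A}F(k',\gamma-x,\beta'+\lambda e_l)\Big). \tag{4}$$

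Recursion (4) only passes a price to a current predecessor, so in general $F$ is just a lower bound on the maximum of $\Phi_{k,\beta}$. The point is that nothing is lost when the operations are swept in the chronological order of a worst-case scenario.

**Proposition 4.** *Let $k^*$ satisfy $X_{k^*}=V$. The optimal value of (2) is $F(k^*,\Gamma,0)$. It can be computed with $O\big(m^2\Gamma(n+1)^m(aN+1)^m\big)$ operations.*

*Proof.* The complexity follows by counting states and transitions.

We first show by induction that $F(k,\gamma,\beta)\le\Phi_{k,\beta}(\delta)$ for some $\delta$ with at most $\gamma$ deviations, all in $X_k$. Take the scenario of the state that attains the maximum in (4), and set $\delta_v=x$. No completion time decreases. Moreover, $t_v\ge r_v+p_v(x)$, and $t_v\ge t_u+p_v(x)$ for every predecessor $u$ of $v$. The statement follows since
$$\lambda t_v-\alpha d_v-b=\beta_it_v+\big(\alpha(t_v-d_v)-b\big),$$
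where the last term is at most the penalty of $v$.

For the converse, both $F(k^*,\Gamma,0)$ and the optimal value are continuous in $\bar p$, so we may assume $\bar p_v>0$ for all $v$. Fix $\delta\in\Delta_\Gamma$, and let $s_v$ be the completion time of the parent of $v$. Sort the operations by nondecreasing $s_v$. In case of a tie, put first those whose parent is not their machine predecessor.

For an arc $(u,v)$ between operations we have $s_v\ge t_u>s_u$. The order is therefore topological, and its prefixes are sets $X_k$.

We claim that when $v$ is appended, its parent $u$ is a current operation. This is clear if $u=v^-$. Otherwise, let $w$ follow $u$ on its machine, if such an operation exists. Then $s_w\ge t_u=s_v$. In case of equality, the parent of $w$ is $u=w^-$. Hence $w$ comes after $v$ in both cases, which proves the claim.

We now show by induction along the prefixes that $F(k,\gamma,\beta)\ge\Phi_{k,\beta}(\delta)$, for all admissible $\beta$ and all $\gamma\geq\sum_{u\in X_k}\delta_u$. In (4), let $v$ be the last operation of the prefix, let $x=\delta_v$, and let $(\alpha,b)$ attain the penalty of $v$. If $v$ starts at its release date, use the first term of the inner maximum. Otherwise use the term of its parent, which is available by the claim. By (3) and the induction hypothesis, the resulting value is at least $\Phi_{k,\beta}(\delta)$. Taking $k=k^*$ completes the proof. □

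## 4. Tardiness with many machines

In the reductions below, unspecified release dates, nominal times and deviations are zero. Due dates may be negative, which can be avoided by adding a constant to all release and due dates. We begin with two observations.

First, it suffices to prove parts 2 and 3 of Theorem 1 for $f_1$ and $f_0$. Let $x_0$ be the largest zero of a convex or step penalty $f$. There are $c,\rho>0$ such that $f(x_0+y)$ equals $cf_1(y)$ or $cf_0(y)$, respectively, for all $y\le\rho$. We can thus scale down all times and subtract $x_0$ from the due dates.

Second, the lower bounds apply to job shops with at most two operations per job. An arc $(u,v)$ between machines is simulated by a new job with two operations of length zero, placed just after $u$ and just before $v$. Between two original operations, those of the first kind come first. Unneeded due dates are made very large.

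The following proposition completes part 2 of Theorem 1. We use that Clique is NP-hard [14]. We also use that, under the ETH, a clique of size $k$ in a graph with $\nu$ vertices cannot be detected in time $h(k)\nu^{o(k)}$ for any computable $h$ [15].

**Proposition 5.** *Given a graph on $[\nu]=\{1,\dots,\nu\}$ and $k\le\nu$, one can construct in polynomial time an integer $Z^*$ and an instance of (2) for $f_1$, with $m=4k+1$, $\Gamma=k$ and polynomially bounded integer data, whose optimal value is at least $Z^*$ if and only if the graph has a clique of size $k$.*

*Proof.* We first write the number of edges among vertices $x_1,\dots,x_k\in[\nu]$ as a sum of maxima. We then realize each maximum as the tardiness of a job.

*Signals and tests.* A *signal* is a nonnegative integer function of one variable $x_i$. A *test* consists of one or two signals, each with a nonnegative offset. Its value is the largest of the sums "signal plus offset".

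We use the Sidon-type code $\varphi(x)=2\nu x^2+x$, and put $R=\varphi(\nu)$. For $x\ne y$, the number $\varphi(x)-\varphi(y)$ is nonzero. It determines $x-y$ through its residue modulo $2\nu$, and then $x+y$. Hence there is a function $\chi:\mathbb Z\to\{0,1\}$ such that $\chi(\varphi(x)-\varphi(y))=1$ exactly when $xy$ is an edge. Let
$$\mu_c=2+\chi(c-1)-2\chi(c)+\chi(c+1)\in\{0,\dots,4\}.$$

Each variable has the two signals $\varphi(x_i)$ and $R-\varphi(x_i)$. For each pair $i<l$ and each integer $c\in[-R,R]$, we create

- $\mu_c$ tests of value $\max\big(\varphi(x_i)+R,\ \varphi(x_l)+R+c\big)$;
- two tests of value $\max\big(\varphi(x_i)+R,\ (R-\varphi(x_l))+R+c\big)$.

Put $z=\varphi(x_i)-\varphi(x_l)$ and $z'=\varphi(x_i)+\varphi(x_l)-R$, both in $[-R,R]$. Up to a function of $x_l$, the tests of the pair sum to
$$\sum_c\mu_c(z-c)^++\sum_c2(z'-c)^+ .$$
Comparing second differences shows that this equals $\chi(z)+z^2+(z')^2$, up to affine functions of $z$ and of $z'$. The products $\varphi(x_i)\varphi(x_l)$ cancel in $z^2+(z')^2$. Hence the tests of all pairs sum to
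$$e(x)+\sum_{i=1}^k\alpha_i(x_i).$$
Here $e(x)$ counts the pairs $i<l$ for which $x_ix_l$ is an edge, and the $\alpha_i$ are polynomially bounded integer functions, computable in polynomial time.

We give variable $i$ a third signal, $\max_y\alpha_i(y)-\alpha_i(x_i)$, and a test consisting of this signal alone with offset $0$. The sum of all tests becomes $e(x)+Z$, where $Z=\sum_i\max_y\alpha_i(y)$.

Number the tests $1,\dots,Q$. Let $P$ be the largest value of a signal plus $2R$, and let $L=QP+1$ and $H=2L$.

*Selectors.* Each variable $i$ has a machine with operations $\sigma_{i,1},\dots,\sigma_{i,\nu}$. Operation $\sigma_{i,x}$ has release date $xH$ and deviation $L$. It completes at $xH+L\delta_{i,x}$, where $\delta_{i,x}$ indicates whether it deviates. No other operation has a positive deviation.

*Signal machines.* Each signal $\psi$ of variable $i$ has a machine that begins with $\nu$ operations. The $x$-th one has predecessor $\sigma_{i,x}$ and length $H+\psi(x)-\psi(x+1)\geq0$, where $\psi(\nu+1)=0$. By (1), the last of them completes at $(\nu+1)H+S_\psi$, where
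$$S_\psi=\max_{x\in[\nu]}\big(L\delta_{i,x}+\psi(x)\big).$$

The machine continues with $Q$ sending operations. Let $c_\tau$ be the offset of $\psi$ in test $\tau$, with $c_\tau=0$ if $\tau=0$ or the test does not use $\psi$. The $\tau$-th sending operation has length $H+c_\tau-c_{\tau-1}\geq 0$. It thus completes at $(\nu+1+\tau)H+S_\psi+c_\tau$.

*Test machine.* The last machine holds one job per test. Job $\tau$ has due date $(\nu+1+\tau)H$, and is preceded by the $\tau$-th sending operations of the signals in test $\tau$. Since $0\le S_\psi+c_\tau\le L+P<H$, these jobs do not delay one another. The tardiness of job $\tau$ is therefore the largest $S_\psi+c_\tau$ among its signals.

*Analysis.* If some selector has no deviation, its one-signal test has tardiness at most $P$. The total is then at most $(Q-1)L+QP<QL$.

Otherwise, since $\Gamma=k$, each selector has exactly one deviation, say on $\sigma_{i,x_i}$. Then $S_\psi=L+\psi(x_i)$, and the total tardiness is $QL+Z+e(x)\geq QL$. We conclude with $Z^*=QL+Z+\binom k2$. □

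No job of this construction is ever early, so the same lower bounds hold for the total completion time.

The polynomial bounds of Sections 2 and 3 for the tardiness rely on small slopes. The next proposition shows that they do not extend to arbitrary weights, unless P = NP.

**Proposition 6.** *Maximizing $\sum_{j\in J}w_j(t_j(\delta)-d_j)^+$ over $\Delta_\Gamma$ is NP-hard for $m=2$.*

*Proof.* We reduce from Subset Sum [14], with positive integers $a_1,\dots,a_q$ of sum $S$ and target $T\le S$. Let $L=4S$ and $\Gamma=q$.

Stage $s\in[q]$ has one operation on each machine, and both are preceded by both operations of stage $s-1$. The operation on machine $1$ is a job with deviation $L-a_s$, weight $2a_s$ and due date $sL-2S-T-a_s/2$. The operation on machine $2$ has deviation $L$. A final job, with weight $L$ and due date $0$, is preceded by both operations of stage $q$.

The job of stage $s$ always completes by time $sL$, so its tardiness is at most $L$. If some stage has no deviation, the objective is therefore at most $(q-1)L^2+2SL<qL^2$.

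Otherwise each stage has exactly one deviation. Let $x_s=1$ if it is on machine $1$, and $x_s=0$ if not. Put $y_s=\sum_{s'<s}a_{s'}x_{s'}$ and $y=\sum_sa_sx_s$. The job of stage $s$ is on time if $x_s=0$, and has tardiness $2S+T-y_s-a_s/2$ if $x_s=1$. The objective equals
$$\sum_s a_sx_s\,(L+2T-2y_s-a_s)+L(qL-y)=qL^2+T^2-(y-T)^2 .$$
It reaches $qL^2+T^2$ if and only if some subset has sum $T$. □

## 5. Number of tardy jobs with three machines

We now prove part 3 of Theorem 1. The instance is layered except that the middle machine also holds jobs. Hence the condition on the jobs cannot be dropped from part 1, unless P = NP.

**Proposition 7.** *For $m=3$, it is NP-complete to decide whether some scenario makes all jobs tardy.*

*Proof.* Membership in NP is clear. We reduce from Partition [14], with positive integers $a_1,\dots,a_q$ of sum $2B$. Let $M=2B+1$, $L=M(q^2+q+1)$ and $\Gamma=2q$.

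Machines $1$ and $3$ are identical and have $q$ stages. Stage $s$ consists of an *early* operation with deviation $L+sM$, followed by a *late* operation with deviation $L+sM+a_s$. The late operation is a job. Its due date is $sL-1$ for $s<q$, and
$$qL+Mq(q+1)/2+B-1\qquad\text{for } s=q.$$
Machine $2$ has $q$ jobs. The $s$-th one has due date $sL-1$ and is preceded by the two early operations of stage $s$. It completes when the later of these two does.

Since $\sum_s(2sM+a_s)<L$, an operation of machine $1$ or $3$ completes at time $sL$ or later exactly when that machine has had at least $s$ deviations so far.

Suppose all jobs are tardy. Then machines $1$ and $3$ have exactly $q$ deviations each, and the $s$-th deviation of each machine occurs in a stage of index at most $s$. If one of them occurs in a stage of index less than $s$, that machine finishes by
$$qL+M\big(q(q+1)/2-1\big)+2B,$$
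and its last job is on time. Each of the two machines therefore has exactly one deviation per stage.

For $i\in\{1,3\}$, let $S_i$ be the set of stages in which the late operation of machine $i$ deviates. The last job of machine $i$ is tardy exactly when $\sum_{s\in S_i}a_s\ge B$. The $s$-th job of machine $2$ is tardy exactly when $s\notin S_1\cap S_3$. Hence $S_1$ and $S_3$ are disjoint, and both have sum $B$.

Conversely, a partition into two sets $S_1,S_3$ of sum $B$ defines a scenario with one deviation per stage on each of machines $1$ and $3$. In this scenario all jobs are tardy. □

## 6. Other penalties

It remains to prove part 4 of Theorem 1. Let $f$ be neither convex nor a step penalty. Then $f$ has a piece with positive slope, which we normalize to $1$. It also has a point $x^*$ at which it either jumps by some $\kappa>0$, or is continuous with a decreasing slope. Let $\sigma^-$ and $\sigma^+$ be the slopes to the left and right of $x^*$.

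We build an instance on one machine in which all completion times, and certain *levels* $D$, are multiples of a common rational $\eta>0$ and lie in an interval $[0,t_{\max}]$. We then multiply all deviations by a small $\varepsilon>0$. We measure times before this scaling, divide penalties by $\varepsilon$, and ignore additive constants. Two kinds of jobs of length zero are then available.

- A *linear job* has penalty $t$ when it completes at time $t$. Its due date is $-x_1$, where $x_1$ is interior to the piece of slope $1$.
- A *guard of level $D$* has penalty $\sigma^+t-\ell(t)$. Its *loss* $\ell$ is zero for $t\ge D$, and at least $\omega(D-t)$ for $t<D$. Here $\omega>0$ depends only on $f$.

If $f$ is continuous at $x^*$, a guard is obtained with the due date $\varepsilon D-x^*$, and $\omega=\sigma^--\sigma^+$. If $f$ jumps at $x^*$, we use the due date $\varepsilon(D-\eta/2)-x^*$. The loss for $t<D$ is then at least $\kappa/\varepsilon-\sigma^+t_{\max}$. This exceeds $t_{\max}$ for small $\varepsilon$, so we can take $\omega=1$. In both cases, $\varepsilon$ can be chosen of polynomial size.

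**Proposition 8.** *If $f$ is neither convex nor a step penalty, (2) is NP-hard for $m=1$.*

*Proof.* We reduce from Partition with equal cardinalities [14, problem SP12]. Given positive integers $c_1,\dots,c_q$ of sum $2B$, with $q$ even, it asks whether $q/2$ of them sum to $B$.

Let $\Lambda=Cq^2$, where $C$ is a sufficiently large integer depending only on $f$. Put
$$a_s=1+\frac{c_s}{2B\Lambda},\qquad T=\frac q2+\frac1{2\Lambda}.$$
The answer is positive if and only if some subset of the $a_s$ sums to $T$.

*Deviations.* For $s\in[q]$, define
$$b_s=\Lambda^3+3\Lambda^2(q-s),\qquad \theta_s=\Lambda^4+10s\Lambda^2,\qquad n_s=\Big\lceil\frac{a_sb_s^2}{\theta_s-a_sb_s}\Big\rceil,$$
$$u_s=\frac{a_sb_s}{n_s},\qquad v_s=u_s+a_s,\qquad \lambda_s=u_s(b_s+n_s)=v_sb_s=\frac{a_sb_s^2}{n_s}+a_sb_s .$$
With absolute constants in the error terms, we have $n_s=\Lambda^2(1+O(q/\Lambda))$ and $u_s,v_s=\Lambda+O(q)$. For large $C$, any sum of $k\le q$ of the numbers $u_s,v_s$ is therefore within $\Lambda/4$ of $k\Lambda$.

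The definition of $n_s$ gives
$$0\le\theta_s-\lambda_s<\frac{a_sb_s^2}{n_s(n_s-1)}\le2\Lambda^2,$$
and hence
$$0<\lambda_{s+1}-\lambda_s<12\Lambda^2\qquad(s<q). \tag{5}$$

Let $g$ be the smallest integer above $48\Lambda/\omega$ for which $g\sigma^+$ is an integer. Let
$$g^*=\Big\lceil\frac{\Lambda^3}{\sigma^++\omega/2}\Big\rceil,\qquad K=\Lambda^3-g^*\sigma^+ .$$
For large $C$, we have $0<K<g^*\omega$. Also, $h_s=3\Lambda^2-n_{s+1}-g\sigma^+$ is a nonnegative integer for $s<q$.

*The sequence.* Set $\Gamma=q$. The machine processes $q$ stages, and stage $s$ contains, in this order:

1. an operation with deviation $u_s$;
2. $n_s$ linear jobs;
3. an operation with deviation $v_s$;
4. if $s<q$, $g$ guards of level $(s-\frac12)\Lambda$ and $h_s$ linear jobs; if $s=q$, $g^*$ guards of level $D=T+\sum_{i\in[q]}u_i$.

The instance has polynomial size, and we can take $t_{\max}=2q\Lambda$.

*The objective.* Leaving the losses aside, the jobs after the operation of deviation $v_s$ have total slope $b_s-K$. Those after the operation of deviation $u_s$ have total slope $b_s+n_s-K$. Either deviation of stage $s$ thus contributes $\lambda_s$, minus $K$ times its size.

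Let $t$ be the final completion time, and let $s+e_s$ be the number of these deviations that occur in the first $s$ stages. Let $\ell_s$ be the total loss of the guards of stage $s$. Summing by parts, the objective equals
$$\sum_{s=1}^q\lambda_s\;+\;\lambda_qe_q\;-\;\sum_{s<q}\Big((\lambda_{s+1}-\lambda_s)e_s+\ell_s\Big)\;-\;\big(Kt+\ell_q\big). \tag{6}$$

The budget gives $e_q\le0$. Now let $s<q$.

- If $e_s\ge0$, the guards of stage $s$ complete after their level, so $\ell_s=0$.
- If $e_s<0$, they complete at least $(|e_s|-\frac34)\Lambda\ge|e_s|\Lambda/4$ before their level, so $\ell_s>12\Lambda^2|e_s|$.

By (5), the $s$-th term of the sum over $s<q$ is nonnegative, and it vanishes exactly when $e_s=0$. Finally, $0<K<g^*\omega$ implies $Kt+\ell_q\ge KD$, with equality exactly when $t=D$.

Hence (6) is at most $\sum_s\lambda_s-KD$. Equality holds if and only if every stage has exactly one deviation and $t=D$. With one deviation per stage, we have $t=\sum_su_s+\sum_{s\in S}a_s$, where $S$ is the set of stages that use $v_s$. The bound is therefore attained if and only if some subset of the $a_s$ sums to $T$. □
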